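# AIC WITH MANY PARAMETERS IN STRATIFIED SURVEYS: MINIMAX ERROR RATES

Claude

*Autonomous unpublished manuscript*

The design-based AIC estimates the prediction error of a survey-weighted model, and rests on an expansion in which the number p of parameters is fixed. We let p grow up to a small multiple of the number H of independently sampled strata. We assume a smooth model with bounded leverage and bounded mean squared loss, whose fit is well conditioned with high probability. We also assume that no stratum dominates and that any r units of a stratum have an adequate chance of being sampled together. We construct a criterion with bias of order at most $(p/H)^r$ and root mean squared error of order at most $(p/H)^r+H^{-1/2}$. For simple random sampling of a fixed number m of clusters from equal strata, these rates with $r=m$ are minimax among all estimators. In that design, prediction error cannot be estimated uniformly consistently when p is proportional to H.

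KEY WORDS: AIC; Cross-validation; Fine stratification; High-dimensional regression; Minimax rate; Pseudo-likelihood.

## 1. INTRODUCTION

Large public surveys contain thousands of respondents, and analysts fit correspondingly large models to them. The respondents, however, often come from just two or three primary sampling units (PSUs) in each of a modest number of strata. A model that is small relative to the sample size n can therefore be large relative to the number of PSUs. It is natural to ask how well its predictive performance can then be assessed.

The standard tool is the dAIC of Lumley and Scott (2015), which adapts the criteria of Akaike (1974) and Takeuchi (1976) to complex samples. Their Theorem 1 says that the maximized weighted log-likelihood overestimates its population counterpart by $\mathrm{tr}(\Delta)/n$, where $\Delta$ is a design effect matrix, apart from a remainder of smaller order than $1/n$. Their Theorem 2 links this correction to cross-validation. Both keep p fixed. Holbrook, Lumley, and Gillen (2020) extend the correction to other losses, and Wieczorek, Guerin, and McMahon (2022) discuss cross-validation folds that respect the design.

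More is known for independent, identically distributed data. In fixed dimension, Burman (1989) corrects the bias of cross-validation, and Yanagihara and Fujisawa (2012) remove it to any order by combining leave-one-out through leave-k-out criteria. Our explicit criterion uses their idea of combining deletion sizes. When p is proportional to n, leave-one-out cross-validation is consistent for strongly convex regularized regression (Rahnama Rad, Zhou, and Maleki 2020; Zou, Rahnama Rad, and Maleki 2026). In a different design-based problem, regression adjustment of experiments, Song (2025) uses successive corrections to accommodate more covariates.

Here we replace the fixed-dimension expansion by finite-sample bounds that are explicit in p. They hold to every order that the design supports, and they control the error in estimating the realized prediction error as well as the bias. They need independently sampled strata or PSUs, bounded weights, and a smooth, well-conditioned fit, but neither a correct model nor a penalty. For equal-probability sampling of a fixed number m of PSUs from each of H equal strata, with p at most a small multiple of H, we show that the minimax root mean squared error is of exact order

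$$(p/H)^m+H^{-1/2}.$$

Under sampling with replacement, dAIC attains this rate when $m=2$, but not in general when $m\ge3$. The lower bound also shows that the consistency of cross-validation in proportional dimension can fail under fine stratification, and that no other method restores it.

## 2. BASIC SETUP

Write $z=(y,x)\in\mathcal Z$, and let g be the distribution of z in the finite population or superpopulation. The loss under a working model is $\rho(z;\theta)=-\log f_\theta(y\mid x)$, $\theta\in\Theta$. For a finite measure $\nu$, put

$$L(\nu,\theta)=\int\rho(z;\theta)\,d\nu ,$$

and let $\theta(\nu)$ minimize $L(\nu,\cdot)$ over $\Theta$, with ties broken lexicographically. The weighted sample is the measure $\mu=N^{-1}\sum_{i\in s}w_i\delta_{z_i}$, and the pseudo-likelihood estimate is $\hat\theta=\theta(\mu)$. We want to estimate the prediction error

$$R=L(g,\hat\theta).$$

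The target $Q_n$ of Lumley and Scott is $-E(R)$.

Fix an integer $r\ge1$ and a constant $K\ge1$. Norms are Euclidean for vectors and operator norms otherwise. We make two assumptions.

**(A1) Design.** The sample consists of H independent *blocks*, so that $\mu=\mu_1+\dots+\mu_H$. Also $E\mu=g$ and $\mu_h(\mathcal Z)\le K/H$. We write $g_h=E\mu_h$.

**(A2) Model.** The set $\Theta\subset\mathbb R^p$ is compact and convex, and $\rho(z;\theta)=\rho_z(X^T\theta)$. Here $X=X(z)$ is a $p\times d$ matrix with $d\le K$ and $\|X\|^2\le Kp$. The derivatives of $\rho_z$ of orders $1,\dots,r+2$ are continuous and have norm at most K at the points $X^T\theta$, $\theta\in\Theta$. We let $M\ge1$ be a bound for $|\rho|$, which may depend on p.

A block is typically a small stratum, or a few with-replacement draws from a large one. Dependence within it is unrestricted. Assumption (A2) covers logistic regression with $|x|^2\le Kp$, and also linear or Poisson regression when responses and linear predictors are bounded. Taking $X=I$ covers families of fixed dimension with bounded derivatives, convex or not. The ratio

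$$\lambda=p/H$$

plays the role of the leverage of a block.

We call a measure $\nu\ge0$ **K-regular** if

- **(R1)** $\Theta$ contains the ball of radius $1/(K\sqrt p)$ about $\theta(\nu)$;
- **(R2)** $L(\nu,\theta)-L(\nu,\theta(\nu))\ge|\theta-\theta(\nu)|^2/K$ on $\Theta$;
- **(R3)** $\|\int XX^T d\nu\|\le K$.

Let $\mathcal R$ be any event on which $\mu$ is K-regular, and put $\varepsilon=1-P(\mathcal R)$. Section 4 gives conditions under which $\varepsilon$ is negligible. Unless stated otherwise, C, $\kappa$ and $\lambda_0\le1$ are positive constants that depend only on K and r and may change from line to line. We write $\|Y\|_2=(EY^2)^{1/2}$.

## 3. MODEL-SELECTION CRITERIA

### 3.1 Criteria of order r

With the other blocks held fixed, the fitted loss is close to a polynomial in $\mu_h$. We therefore look for a way of validating the model that is exactly unbiased for polynomials. A *polynomial of degree less than r* is a function

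$$P(z,\nu)=\sum_{k=0}^{r-1}\int P_k(z,z_1,\dots,z_k)\,d\nu(z_1)\cdots d\nu(z_k),$$

with bounded kernels that are symmetric in $z_1,\dots,z_k$.

A **scheme of order r** constructs, from the data of block h alone, finitely many triples $(a_{ht},z_{ht},\nu_{ht})$. Each consists of a real coefficient, a sampled test unit, and a nonnegative measure of mass at most $K/H$ on the block's sampled units. We require that $\sum_t|a_{ht}|\delta_{z_{ht}}\le K\mu_h$, and that

$$E\sum_t a_{ht}P(z_{ht},\nu_{ht})=E\int P(z,\mu_h)\,dg_h(z)\tag{1}$$

for every polynomial of degree less than r. The resulting criterion is

$$\hat R=\sum_h\sum_t a_{ht}\,\rho\{z_{ht};\theta(\mu-\mu_h+\nu_{ht})\}.\tag{2}$$

Multiplying by $2n$ puts it on the AIC scale.

Part of the sampling error is shared by all candidate models. To separate it, fix any function $\rho_0(z)$ with $|\rho_0|\le M$, and set

$$Z=\sum_{h,t}a_{ht}\rho_0(z_{ht})-\int\rho_0\,dg,\qquad v=E\Big[1_{\mathcal R}\int\{\rho(z;\hat\theta)-\rho_0(z)\}^2d(\mu+g)\Big].$$

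Theorem 1 in the appendix shows that, under (A1) and (A2) with $\lambda\le\lambda_0$,

$$|E(\hat R-R)|\le C(\lambda^r+M\varepsilon),\tag{3}$$

$$\|\hat R-R-Z\|_2\le C\Big\{\lambda^r+\Big(\frac{v+\lambda}{H}\Big)^{1/2}+M\varepsilon^{1/2}\Big\}.\tag{4}$$

The choice $\rho_0=0$ gives $Z=0$, and so bounds the root mean squared error. If a common $\rho_0$ is used for several models, Z cancels from all comparisons, and (4) is sharper for models whose losses are close to $\rho_0$.

### 3.2 Designs that support them

*Sampling without replacement.* Let the blocks be the strata of a finite population, each sampled by any design, with any number of stages and $w_i=1/\pi_i$. Let $\pi_I$ be the probability that all units of a set I are sampled. Lemma 3 constructs a scheme of order r whenever

$$\pi_{I\cup\{j\}}\ge\pi_I\pi_j/K\tag{5}$$

for every unit j and every set I of fewer than r units in its stratum.

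*Sampling with replacement.* Suppose that c PSUs are drawn independently from S strata, and that draws from the same stratum, including any subsampling, are identically distributed. Let $\omega_j$ be the part of $\mu$ coming from draw j. Assume that $E\mu=g$ and $\omega_j(\mathcal Z)\le K/c$. We call this a **WR design**. Define

$$\mathrm{CV}_l=\sum_{j=1}^c\ \operatorname*{ave}_{A}\ L\Big\{\omega_j,\ \theta\Big(\mu-\sum_{k\in A}\omega_k\Big)\Big\},$$

where the average is over the sets A of l draws from j's stratum that contain j. The remaining draws are not reweighted. If every stratum has at least r draws, our criterion is

$$\hat R_r=\sum_{l=1}^r(-1)^{l-1}\binom rl\mathrm{CV}_l.\tag{6}$$

For example, $\hat R_3=3\mathrm{CV}_1-3\mathrm{CV}_2+\mathrm{CV}_3$. By Theorem 2, $\hat R_r$ satisfies (3) and (4) with c in place of H, however large the strata are.

For a WR design with at least two draws per stratum, dAIC with the usual linearization variance estimator is given by

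$$\frac{\mathrm{dAIC}}{2n}=L(\mu,\hat\theta)+\sum_j\gamma_j^TJ^{-1}(\gamma_j-\bar\gamma_j).\tag{7}$$

Here $J=\nabla^2L(\mu,\hat\theta)$, $\gamma_j=\nabla L(\omega_j,\hat\theta)$, and $\bar\gamma_j$ is the mean of $\gamma_k$ over the other draws in j's stratum. So that moments exist, we replace the sum in (7) by 1 if it exceeds 1 or if J is not positive definite. On $\mathcal R$ this has no effect when $p/c$ is small.

Theorem 2 shows that (7) is within $C(p/c)^2$ of $\hat R_2$ on $\mathcal R$. Under our assumptions, this gives both the bias of dAIC and its link with cross-validation an explicit remainder in growing dimension.

## 4. EXAMPLES

The first example shows that the regularity conditions hold for ordinary fits. The second shows that the rates cannot be improved.

### 4.1 Logistic regression with many covariates

Consider a possibly misspecified logistic model. Suppose that the population score vanishes at $\theta^*$ and that, for every unit vector u,

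$$|x|^2\le Kp,\qquad E_g(u^Tx)^2\le K,\qquad E_g|u^Tx|\ge1/K,\qquad|\theta^*|\le K.\tag{8}$$

Take $\Theta$ to be the ball of radius $K+2$ about zero. Lemma 4 shows that, under (A1), the terms involving $\varepsilon$ are at most $C\lambda^r$ when $p\le\kappa H/\log H$. Any scheme of order r then has bias at most $C\lambda^r$ and root mean squared error at most $C(\lambda^r+H^{-1/2})$. On $\mathcal R$, $\hat\theta$ is the usual unconstrained estimate.

The same lemma covers a fixed family satisfying (A2) with a unique, interior, nondegenerate population optimum. There the bias is $O(H^{-r})$.

### 4.2 Area effects in a finely stratified survey

Take H strata, each containing the same number of PSUs, a multiple of $4(m+1)$, with five units in each PSU. Draw m PSUs per stratum by simple random sampling, with or without replacement, and observe them completely. We call this the **balanced design**. It supports a scheme of order m.

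Group the strata into $p\le H$ areas whose sizes differ by at most one, and fit a logistic model with one effect for each area. Write $\psi$ for the logit function. The linear predictor in area q is $\psi(0.7)+\sqrt p\,\theta_q$, and $\Theta=\{\theta:\max_q\sqrt p\,|\theta_q|\le2\}$. Let $\mathcal P$ be the set of populations in which every PSU has three or four successes.

The fitted probability in area q is its sample proportion $Y_q\in[0.6,0.8]$, so $\sqrt p\,|\hat\theta_q|\le1$. Each area has weight between $1/(2p)$ and $2/p$. Hence the Hessian is diagonal and bounded below on $\Theta$, and (R3) holds. Every sample is therefore regular with an absolute constant, $\varepsilon=0$, and we may take $M=3$.

Even for this simple model, Theorem 3 shows that every statistic T satisfies

$$\max_{\mathcal P}|E(T-R)|\ge\kappa\lambda^m,\qquad\max_{\mathcal P}E|T-R|\ge\kappa(\lambda^m+H^{-1/2}),\tag{9}$$

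where $\kappa>0$ depends only on m. The reason is that R involves $m+1$ PSUs from a stratum, m for fitting and one for testing, while the sample shows only m.

Thus, for the balanced design with m fixed, (3) and (4) give the minimax rates over the class of regular problems defined in the Corollary. Uniformly over that class:

- bias $o(1/H)$ is attainable if and only if $p=o(H^{1-1/m})$;
- error $O(H^{-1/2})$ is attainable if and only if $p=O(H^{1-1/(2m)})$;
- vanishing error is attainable if and only if $p=o(H)$.

The obstacle also affects selection. Suppose that $2p$ divides H and that $\lambda^m$ is large compared with $(\lambda/H)^{1/2}$. Then there are two models such that every rule for choosing between them loses $\kappa\lambda^m$ with probability at least $1/4$ in some population.

### 4.3 Alternatives

Under the balanced design with replacement, dAIC is minimax in order when $m=2$. However, for every fixed $m\ge2$ its worst-case bias is of exact order $\lambda^2$ when p divides H and $\lambda$ is small. It then needs $p=o(H^{1/2})$ for bias $o(1/H)$, and $p=O(H^{3/4})$ for error $O(H^{-1/2})$. With three PSUs per stratum, $\hat R_3$ raises these exponents to $2/3$ and $5/6$.

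Delete-one-PSU cross-validation benefits from large strata. For regular problems under a WR design with $p\le\lambda_0c$, its error is at most of order $\sqrt{pS}/c+c^{-1/2}$. For the balanced design with replacement and m allowed to vary, this gives a complete answer on consistency in that range of p: a uniformly consistent estimator exists if and only if $pH=o(c^2)$.

## 5. DISCUSSION

Two PSUs per stratum are enough for unbiased estimation of the variance of a total. For assessing a large model, each further PSU reduces the unavoidable bias in the balanced design by another power of $p/H$. Under sampling with replacement, (6) achieves this reduction using only refits of the model.

Our conditions are not weaker than those of Lumley and Scott in every respect. We need no central limit theorem and allow p to grow, but we assume independent blocks, bounded derivatives, and unbiased weights. Calibrated weights and dependence across blocks are not covered. The constants have not been optimized, and the results concern worst-case orders of magnitude. They do not show that a higher order is better in any particular small survey, especially since the absolute coefficients in (6) add to $2^r-1$.

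## Appendix A: Finite-sample bounds

### A.1 Upper bounds

**Lemma 1.** *Assume (A2) and $\lambda\le\lambda_0$. Let $\nu$ be K-regular, and let $\sigma$ be a signed measure of total variation at most $K/H$ with $\nu+\sigma\ge0$.*

*(a) The measure $\nu+\sigma$ is 4K-regular, and $|\theta(\nu+\sigma)-\theta(\nu)|\le C\sqrt p/H$.*

*(b) There is a polynomial P of degree less than r, not depending on $\sigma$, such that*

$$\sup_z|\rho\{z;\theta(\nu+\sigma)\}-P(z,\sigma)|\le C\lambda^r.$$

*For $r=2$, it is $\rho(z;\theta)-\nabla\rho(z;\theta)^T\{\nabla^2L(\nu,\theta)\}^{-1}\nabla L(\sigma,\theta)$, evaluated at $\theta=\theta(\nu)$.*

**Proof.** Put $\theta_0=\theta(\nu)$ and $\theta=\theta_0+u/\sqrt p$, and define

$$\Phi(u)=p\{L(\nu,\theta)-L(\nu,\theta_0)\},\qquad\Psi(u)=H\{L(\sigma,\theta)-L(\sigma,\theta_0)\}.$$

Let $F_\tau=\Phi+\tau\Psi$ for $|\tau|\le\lambda$. Minimizing $L(\nu+\sigma,\cdot)$ amounts to minimizing $F_\lambda$.

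By (A2), the u-derivatives of $\Psi$ and of $\rho(z;\theta)$ of orders $1,\dots,r+2$ are bounded by C. For $2\le k\le r+2$ and unit vectors $a_1,\dots,a_k$, (R3) gives

$$|\nabla^k\Phi[a_1,\dots,a_k]|\le K^{k/2}\int|X^Ta_1||X^Ta_2|\,d\nu\le C.$$

By (R1) and (R2), $\Phi(u)\ge|u|^2/K$, $\nabla\Phi(0)=0$ and $\nabla^2\Phi(0)\succeq2I/K$. Hence there is a $\kappa\le1/K$ such that $\nabla^2F_\tau\succeq I/K$ on $|u|\le\kappa$ when $\lambda_0$ is small.

Any minimizer $u_\tau$ has $F_\tau(u_\tau)\le0$, so $|u_\tau|^2/K\le C\lambda|u_\tau|$. Thus $|u_\tau|\le C\lambda\le\kappa/4$, and strict convexity on the ball makes $u_\tau$ unique. This proves the distance bound.

For $|u|\le\kappa$, strong convexity gives $F_\tau(u)-F_\tau(u_\tau)\ge|u-u_\tau|^2/(2K)$. For $|u|>\kappa$,

$$F_\tau(u)-F_\tau(u_\tau)\ge|u|^2/K-C\lambda|u|\ge|u|^2/(2K)\ge|u-u_\tau|^2/(4K).$$

So (R2) holds with 4K. So does (R1), since $|u_\tau|\le1/(4K)$. The matrix in (R3) changes by at most $K^2\lambda$ in norm, which completes (a).

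For (b), apply the implicit function theorem to $\nabla\Phi(u_\tau)+\tau\nabla\Psi(u_\tau)=0$. Differentiating $k\le r$ times expresses $\nabla^2F_\tau(u_\tau)u_\tau^{(k)}$ as a sum of a number of terms depending only on k. Each is a derivative of $F_\tau$ of order $3,\dots,k+1$, or of $\Psi$ of order $1,\dots,k$, applied to lower derivatives of $u_\tau$. By induction $|u_\tau^{(k)}|\le C$. The first r derivatives of $\tau\mapsto\rho(z;\theta_0+u_\tau/\sqrt p)$ are therefore bounded by C.

Let P be the Taylor polynomial of this function of degree $r-1$ about zero, evaluated at $\tau=\lambda$. The remainder is at most $C\lambda^r$. The same induction shows that the kth derivative at zero is a sum of expressions multilinear in exactly k derivatives of $\Psi$ at zero, with coefficients determined by $\nu$ and z. Each such derivative of $\Psi$ is the integral of a bounded function against $\sigma$. Hence P has the required form. The formula for $r=2$ follows from $u_0'=-\nabla^2\Phi(0)^{-1}\nabla\Psi(0)$. ∎

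Deleting one block changes a loss by at most $C\lambda$, so the squared changes over all blocks add to at most $CH\lambda^2$. The next lemma improves this by a factor of p, uniformly over test points.

**Lemma 2.** *Assume (A2) and $\lambda\le\lambda_0$. Let $\nu$ be K-regular, and let $\mu_k$ be finitely many nonnegative measures, each of mass at most $K/H$, with $\sum_k\mu_k\le\nu$. Then*

$$\sup_z\sum_k\big[\rho\{z;\theta(\nu-\mu_k)\}-\rho\{z;\theta(\nu)\}\big]^2\le C\lambda.$$

**Proof.** Put $\theta=\theta(\nu)$, $J=\nabla^2L(\nu,\theta)$, $\beta_k=\theta(\nu-\mu_k)-\theta$ and $b_k(z)=|X^T\beta_k|$. It suffices to bound the finite quantity $V=\sup_z\sum_kb_k(z)^2$.

By Lemma 1 all the minimizers are interior. Hence $\nabla L(\nu,\theta)=0$ and $\nabla L(\nu,\theta+\beta_k)=\nabla L(\mu_k,\theta+\beta_k)$. Taylor's theorem gives

$$J\beta_k=\nabla L(\mu_k,\theta+\beta_k)-\int Xe_k\,d\nu,\qquad|e_k(z)|\le Kb_k(z)^2.$$

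Let a be a column of $X(z_0)$ for some $z_0$, and put $q(z)=|X(z)^TJ^{-1}a|$. Then

$$|a^T\beta_k|\le K\int q\,d\mu_k+K\int q\,b_k^2\,d\nu.$$

By (R2), (R3) and Lemma 1, $\int q^2d\nu\le Cp$ and $\int b_k^2d\nu\le Cp/H^2$. The Cauchy–Schwarz inequality now gives

$$\sum_k\Big(\int q\,d\mu_k\Big)^2\le\frac KH\int q^2d\nu\le C\lambda,$$

$$\sum_k\Big(\int q\,b_k^2\,d\nu\Big)^2\le\sum_k\int b_k^2\,d\nu\int q^2b_k^2\,d\nu\le\frac{Cp}{H^2}\,V\int q^2d\nu\le C\lambda^2V.$$

Summing over the d columns and taking the supremum over $z_0$ gives $V\le C\lambda+C\lambda^2V$. For small $\lambda_0$, it follows that $V\le2C\lambda$. ∎

**Theorem 1.** *Assume (A1), (A2) and $p/H\le\lambda_0$. For every scheme of order r, the criterion (2) satisfies (3) and (4).*

**Proof.** Let $\alpha_h$ be the signed measure on pairs $(z,\nu)$ given by

$$\alpha_h=\sum_ta_{ht}\delta_{(z_{ht},\nu_{ht})}-g_h\otimes\delta_{\mu_h}.$$

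It depends only on block h. The z-marginal of $|\alpha_h|$ is at most $K\mu_h+g_h$, which has mass at most $C/H$. Put

$$\phi_h(z,\nu)=\rho\{z;\theta(\mu-\mu_h+\nu)\},\qquad U_h=\int(\phi_h-\rho_0)\,d\alpha_h.$$

Then $\hat R-R-Z=\sum_hU_h$ and $|U_h|\le CM/H$. Let $E_h$ denote expectation over block h with the others fixed. Write $B_h=E_hU_h$ and $\xi_h=U_h-B_h$.

*Conditional means.* Let $\mathcal R_h$ be the event that $\mu-\mu_h$ is 4K-regular. It contains $\mathcal R$ by Lemma 1 and does not involve block h. On $\mathcal R_h$, Lemma 1 with constant 4K shows that $\phi_h-\rho_0$ is within $C\lambda^r$ of a polynomial of degree less than r determined by the other blocks. By (1) and independence, that polynomial contributes zero to $B_h$. Thus

$$|B_h|\le CH^{-1}(\lambda^r+M1_{\mathcal R^c}).$$

Since $EZ=0$ by (1), this proves (3). It also gives $\|\sum_hB_h\|_2\le C(\lambda^r+M\varepsilon^{1/2})$.

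*Diagonal terms.* On $\mathcal R$, Lemma 1 gives $|\phi_h(z,\nu)-\rho(z;\hat\theta)|\le C\lambda$. By Cauchy–Schwarz,

$$U_h^2\le\frac CH\int\{\rho(z;\hat\theta)-\rho_0\}^2d(\mu_h+g_h)+\frac{C\lambda^2}{H^2}\quad\text{on }\mathcal R.$$

Hence $\sum_hE\xi_h^2\le\sum_hEU_h^2\le C(v+\lambda^2+M^2\varepsilon)/H$.

*Cross terms.* We use a covariance identity familiar from stability analyses of cross-validation (see Zou, Rahnama Rad, and Maleki 2026). For $h\ne k$, the relations $E_h\xi_h=E_k\xi_k=0$ give

$$E(\xi_h\xi_k)=E\{(\xi_h-E_k\xi_h)(\xi_k-E_h\xi_k)\}.$$

Let $U_h^{(k)}$ be $U_h$ with block k removed from every fit. It does not depend on block k. Since $1-E_h$ and $1-E_k$ are commuting orthogonal projections, $\|\xi_h-E_k\xi_h\|_2\le\|U_h-U_h^{(k)}\|_2$. Therefore

$$\sum_{h\ne k}E(\xi_h\xi_k)\le\sum_hE\sum_{k\ne h}(U_h-U_h^{(k)})^2.$$

On $\mathcal R$, every measure $\mu-\mu_h+\nu$ occurring in $U_h$ is 16K-regular and dominates $\sum_{k\ne h}\mu_k$. Cauchy–Schwarz with respect to $|\alpha_h|$, followed by Lemma 2, bounds the inner sum by $C\lambda/H^2$. Off $\mathcal R$ it is at most $CM^2/H$. The cross terms thus total at most $C(\lambda/H+M^2\varepsilon)$, and (4) follows. ∎

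**Lemma 3.** *Assume (A1). After K is increased to a constant depending only on K and r, a scheme of order r exists if either*

*(a) each block consists of at least r independent, identically distributed draws, in which case (2) can be taken to be (6) with blocks in place of strata; or*

*(b) the blocks are strata of a finite population, sampled without replacement, with $w_i=1/\pi_i$ and (5).*

**Proof.** (a) Let the block consist of $\omega_1,\dots,\omega_b$. In (6), the absolute coefficients attached to a test unit add to $2^r-1$ times its mass in $\mu$. For a polynomial P of degree less than r, put

$$f(k)=E\int P(z,\omega_1+\dots+\omega_k)\,d(E\omega_1)(z).$$

Expand the products of measures and group the terms by their pattern of repeated indices. A pattern with i distinct indices occurs $k(k-1)\cdots(k-i+1)$ times. So f is a polynomial in k of degree less than r, and its rth difference vanishes.

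A deleted draw is independent of those retained. The left side of (1) is therefore

$$b\sum_{l=1}^r(-1)^{l-1}\binom rlf(b-l)=bf(b),$$

which is the right side.

(b) With $I=\{i_1,\dots,i_k\}$, the right side of (1) is

$$\sum_{k<r}\ \sum_{j,i_1,\dots,i_k}N^{-k-1}\pi_I\,w_{i_1}\cdots w_{i_k}P_k(z_j,z_{i_1},\dots,z_{i_k}),$$

where the indices run over the population stratum. By (5), an unbiased estimate is obtained by summing over sampled units only and replacing $\pi_I$ by $\pi_I/\pi_{I\cup\{j\}}$, which is at most $Kw_j$.

Now $k!H^{-k}P_k(z_j,z_{i_1},\dots,z_{i_k})$ is the coefficient of $t_1\cdots t_k$ in $P(z_j,H^{-1}\sum_lt_l\delta_{z_{i_l}})$. Lagrange interpolation writes this coefficient as a linear combination of values on the grid $\{0,1/r^2,\dots,(r-1)/r^2\}^k$, with multipliers depending only on r and k. The measures at these grid points have mass at most $1/H$. Substitution gives triples satisfying (1). The absolute coefficients attached to test unit j add to at most

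$$C\frac{w_j}N\sum_{k<r}\{H\mu_h(\mathcal Z)\}^k\le C\frac{w_j}N.\qquad∎$$

**Theorem 2.** *Consider a WR design with at least r draws per stratum. Assume (A2), put $\lambda=p/c$, and suppose that $\lambda\le\lambda_0$. Let $Z=\int\rho_0\,d(\mu-g)$.*

*(a) $\hat R_r$ satisfies (3) and (4) with c in place of H.*

*(b) If $r=2$, then $|\mathrm{dAIC}/(2n)-\hat R_2|\le C\lambda^2$ on $\mathcal R$, and $\mathrm{dAIC}/(2n)$ satisfies the same bounds as $\hat R_2$.*

*(c) $\|\mathrm{CV}_1-R-Z\|_2\le C\{\sqrt{pS}/c+(v/c)^{1/2}+M\varepsilon^{1/2}\}$.*

**Proof.** (a) Divide the draws of each stratum into blocks of fixed sizes between r and $2r-1$. There are between $c/(2r)$ and $c/r$ blocks, so Lemma 3(a) and Theorem 1 apply. The term Z has the stated form because the coefficients in (6) add to one. Averaging the criterion over all assignments of draws to blocks within strata gives $\hat R_r$, by symmetry. The bounds are preserved by the triangle inequality.

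(b) On $\mathcal R$, Lemma 1(b) gives, for $|A|\le2$,

$$L\Big\{\omega_j,\theta\Big(\mu-\sum_{k\in A}\omega_k\Big)\Big\}=L(\omega_j,\hat\theta)+\gamma_j^TJ^{-1}\sum_{k\in A}\gamma_k+O(\lambda^2/c).$$

Substituting in $2\mathrm{CV}_1-\mathrm{CV}_2$ gives (7), up to $C\lambda^2$. Since $|\gamma_j|\le C\sqrt p/c$, the sum in (7) is at most $C\lambda\le1$ on $\mathcal R$. Off $\mathcal R$, both criteria are bounded by $CM$, because the sum in (7) is nonnegative whenever J is positive definite.

(c) Use the proof of Theorem 1 with $r=1$ and single draws as blocks. Only the bound on $\sum_jB_j$ changes. Put $D_j(z)=\rho\{z;\theta(\mu-\omega_j)\}-\rho(z;\hat\theta)$. Then $B_j=E_j\int D_j\,dg_j$, so

$$\Big\|\sum_jB_j\Big\|_2^2\le c\sum_jE\Big(\int D_j\,dg_j\Big)^2\le K\,E\sum_j\int D_j^2\,dg_j.$$

The measure $g_j$ is the same for all draws in a stratum. By Lemma 2, each stratum therefore contributes at most $C\lambda/c$ on $\mathcal R$. The total is at most $C(pS/c^2+M^2\varepsilon)$. ∎

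### A.2 Regularity

We use three standard inequalities.

1. Suppose that a function of H independent variables changes by at most a when one variable is changed. Then it exceeds its mean by t with probability at most $\exp\{-2t^2/(Ha^2)\}$ (McDiarmid 1989).
2. Let $x_h$ be independent vectors and f a 1-Lipschitz function with $f(0)=0$. Symmetrization and contraction (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12) give
$$E\sup_{|u|\le1}\Big|\sum_h\{f(u^Tx_h)-Ef(u^Tx_h)\}\Big|\le4\Big(\sum_hE|x_h|^2\Big)^{1/2}.$$
3. Consider a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most a, whose mean has norm at most b. For $t\ge b$, its norm exceeds t with probability at most $p(eb/t)^{t/a}$ (Tropp 2012, Theorem 1.1).

**Lemma 4.** *Assume (A1). In each case below, the conclusions hold for a suitably enlarged constant in (A2) and (R1)–(R3).*

*(a) For the logistic model of section 4.1, under (8) and $\lambda\le\lambda_0$, we can take $\varepsilon\le(p+2)e^{-\kappa/\lambda}$ and $M\le C\sqrt p$, with $v\le C$ for $\rho_0=0$.*

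*(b) Fix g and a model satisfying (A2) with $X=I$. Suppose that $L(g,\cdot)$ has a unique minimizer $\theta^*$, which is interior and has positive definite Hessian. Then we can take $\varepsilon\le Ce^{-\kappa H}$, with constants depending also on g and the model.*

**Proof.** (a) Put $a=4K^2$ and $b=4K^{3/2}a(K+2)$. For a unit vector u and $\theta\in\Theta$, let

$$F(x)=\min(|u^Tx|,a)-a\min(|\theta^Tx|/b,1).$$

Then $F(x)\le|u^Tx|\,1\{|\theta^Tx|\le b\}$. By (8),

$$\int F\,dg\ge\frac1K-\frac Ka-\frac{a(K+2)\sqrt K}b=\frac1{2K}.$$

Let $W=\sup_{u,\theta}|\int F\,d(\mu-g)|$. Given the sample, draw $x_h$ independently from $(H/K)\mu_h$, setting $x_h=0$ with the remaining probability. Then $\int F\,d\mu$ is the conditional mean of $(K/H)\sum_hF(x_h)$. Jensen's inequality and inequality 2, applied to each term of F, give $EW\le C\sqrt\lambda$. By inequality 1, $W\le1/(4K)$ except with probability $e^{-\kappa H}$.

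On this event, Cauchy–Schwarz and $\mu(\mathcal Z)\le K$ give

$$\int(u^Tx)^2\,1\{|\theta^Tx|\le b\}\,d\mu\ge1/(16K^3)$$

for all u and $\theta$. The logistic second derivative is bounded below on $[-b,b]$. Hence $\nabla^2L(\mu,\cdot)\succeq\kappa_1I$ throughout $\Theta$, for a constant $\kappa_1>0$.

The score $G=\nabla L(\mu,\theta^*)$ has mean zero and is a sum of H independent vectors of length at most $C\sqrt p/H$. So $E|G|\le C\sqrt\lambda$, and inequality 1 gives $|G|\le\kappa_1$ except with probability $e^{-\kappa/\lambda}$. Strong convexity then gives $|\hat\theta-\theta^*|\le1$, and (R1) and (R2) follow.

Inequality 3 with $t=e^2K^2$ gives (R3) except with probability $pe^{-1/\lambda}$. The bounds on M and v follow from $0\le\rho\le\log2+|x^T\theta|$, (8) and (R3).

(b) The function $L(\mu,\cdot)$ and its Hessian are uniformly Lipschitz. By inequality 1 on a finite net, both are uniformly within any fixed tolerance of their means, except with probability $Ce^{-\kappa H}$. Choose a ball in $\Theta$ about $\theta^*$ on which the population Hessian is bounded below. For a small tolerance, $L(\mu,\cdot)$ is strongly convex on this ball. It also exceeds $L(\mu,\theta^*)$ by a fixed amount outside the concentric ball of half the radius. Since $\Theta$ is bounded, (R1) and (R2) follow. Finally, (R3) is just $\mu(\mathcal Z)\le K$. ∎

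### A.3 Lower bounds

We compare two priors that give the data the same distribution, an instance of the method of fuzzy hypotheses (Tsybakov 2009, chapter 2). The priors use the standard parity construction of m-wise independent signs. Statistics and selection rules may use the sample, the design, all population covariates, and independent randomization.

**Theorem 3.** *Consider the balanced design, with $1\le p\le H$ and $\lambda=p/H$. Constants here depend only on m.*

*(a) For the area model, every statistic T with finite mean satisfies (9).*

*(b) Suppose that $2p$ divides H and $\lambda^m\ge C(\lambda/H)^{1/2}$. There are two logistic models with p parameters each, regular for every sample, with the following property. For every selection rule there is a population in $\mathcal P$ in which, with probability at least $1/4$, the selected model's prediction error exceeds the other's by at least $\kappa\lambda^m$.*

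*(c) Suppose that sampling is with replacement, $m\ge2$, p divides H, and $\lambda\le\lambda_0$. For the area model and some population in $\mathcal P$, $E\{\mathrm{dAIC}/(2n)-R\}\ge\kappa\lambda^2$.*

**Proof.** Predicting probability y where the true proportion is $\eta$ gives mean loss $\Lambda(\eta,y)=-\log(1-y)-\eta\psi(y)$. For $k\ge1$ and $y\in[0.6,0.8]$,

$$\psi^{(k)}(y)=(k-1)!\{(1-y)^{-k}+(-1)^{k-1}y^{-k}\}\ge(5/2)^k-(5/3)^k>0.\tag{10}$$

(a) Split the PSUs of stratum h into $m+1$ equal cells, and give cell a a sign $\chi_{ha}=\pm1$. Every PSU in that cell has success proportion $0.7+\chi_{ha}/10$, with the successes in fixed positions. If $q(h)$ is the area containing stratum h, then

$$R=R_0-\frac1{10(m+1)H}\sum_{h,a}\chi_{ha}\,\psi(Y_{q(h)}),\tag{11}$$

where $R_0$ is a function of the observed data.

Let $\Pi_\pm$ make the strata independent, with the signs in each stratum uniform subject to $\prod_a\chi_{ha}=\pm1$. Under either prior, any m signs in a stratum are independent and uniform. At most m are observed, so the data have the same distribution under both. In particular, $E_+T=E_-T$.

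Condition on the selected PSUs and consider one term of the sum in (11). It involves at most m signs from each stratum, and so has the same mean under both priors, unless the draws in stratum h occupy all m cells other than a. In that case $\chi_{ha}=\pm\chi_1\cdots\chi_m$, where $\chi_1,\dots,\chi_m$ are the observed signs. Also

$$Y_{q(h)}=Y'+t(\chi_1+\dots+\chi_m),$$

where $Y'$ depends only on the data in other strata. Here $t\ge\lambda/(20m)$, because an area has at most $2H/p$ strata. Given $Y'$, the difference between the means of the term under $\Pi_+$ and $\Pi_-$ is

$$2E\Big\{\chi_1\cdots\chi_m\,\psi\Big(Y'+t\sum_j\chi_j\Big)\Big\}=2^{1-m}\int_{[-t,t]^m}\psi^{(m)}\Big(Y'+\sum_ju_j\Big)du\ge\kappa\lambda^m,$$

by (10). In each stratum, the draws occupy m different cells with probability at least $(m+1)^{-m}$. Summing in (11) gives

$$E_-R-E_+R\ge\kappa\lambda^m.\tag{12}$$

Together with $E_+T=E_-T$, this proves the first inequality in (9). It also bounds the maximum absolute error below by $\kappa\lambda^m$.

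Next, make all signs independent and uniform. Given the data, (11) is a constant plus a sum W of at least H independent signs. Each has coefficient at least $\kappa/H$ in absolute value, since $\psi\ge\log1.5$. By symmetry, $E|W-b|\ge E|W|$ for every b. Hölder's inequality and $EW^4\le3(EW^2)^2$ give $E|W|\ge(EW^2/3)^{1/2}\ge\kappa H^{-1/2}$. Averaging the two lower bounds completes (9).

(b) Form $2p$ equal areas. Model 1 has effects for the first p areas, parametrized as before, and predicts 0.7 elsewhere. Model 2 does the reverse. Both are regular as in section 4.2. With $\eta_q$ the population proportion in area q, their prediction errors satisfy

$$R^{(1)}-R^{(2)}=\sum_{q\le p}W_q-\sum_{q>p}W_q,\qquad W_q=\frac{\Lambda(\eta_q,Y_q)-\Lambda(\eta_q,0.7)}{2p}.$$

Use $\Pi_-$ on the first p areas and $\Pi_+$ on the others, or the reverse. The data have the same distribution in the two cases. By symmetry and the calculation leading to (12), the means of $R^{(1)}-R^{(2)}$ are $\Gamma$ and $-\Gamma$, with $\Gamma\ge\kappa\lambda^m$.

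Taylor's theorem gives $|W_q|\le Cp^{-1}\{(Y_q-0.7)^2+(\eta_q-0.7)^2\}$. Each of these two deviations is an average of $H/(2p)$ independent bounded variables with mean zero, so has fourth moment at most $C\lambda^2$. The $W_q$ are independent, and so the variance of $R^{(1)}-R^{(2)}$ is at most $C\lambda^2/p=C\lambda/H$. By Chebyshev's inequality and the assumption on $\lambda$, this difference is within $\Gamma/2$ of its mean with probability at least $3/4$.

A rule selects one of the models with probability at least $1/2$ under both priors. Under the prior unfavorable to that model, it loses at least $\Gamma/2$ with probability at least $1/4$. The same then holds for some population in the support of that prior.

(c) In every stratum, give one quarter of the PSUs four successes and the rest three. An area has $k=mH/p$ independent, identically distributed PSU proportions $y_1,\dots,y_k$, with mean Y. Direct calculation gives

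$$E\{R-L(\mu,\hat\theta)\}=\mathrm{Cov}\{y_1,\psi(Y)\},$$

while the sum in (7) has mean $E\{(y_1-y_2)^2\psi'(Y)\}/(2k)$.

Put $t=1/(5k)=\lambda/(5m)$, and let $Y^\circ$ be Y with $(y_1,y_2)$ set to $(0.6,0.8)$. Conditioning on $y_1$ and $y_2$, the mean of the sum in (7) is $\frac3{80}tE\psi'(Y^\circ)$, and the covariance is

$$\tfrac3{80}E\big[\tfrac34\{\psi(Y^\circ)-\psi(Y^\circ-t)\}+\tfrac14\{\psi(Y^\circ+t)-\psi(Y^\circ)\}\big].$$

Their difference is $\frac3{320}t^2E\psi''(Y^\circ)+O(t^3)$, and (10) completes the proof. ∎

In the following corollary, a *problem* is a population on the frame of the balanced design, together with a model that has at most p parameters and satisfies (A2), with $v\le K$ for $\rho_0=0$. Estimators may depend on the model.

**Corollary.** *(a) Fix m, let $r=m$, and fix K sufficiently large depending on m. Suppose that $\lambda=p/H\le\lambda_0$. Over the problems with $M^2\varepsilon\le\lambda^{2m}$, for sampling with or without replacement,*

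$$\inf_T\sup|E(T-R)|\asymp(p/H)^m,\qquad\inf_T\sup\|T-R\|_2\asymp(p/H)^m+H^{-1/2}.$$

*(b) Let $r=1$ and fix K sufficiently large. Sample with replacement and let m, H and p vary, with $c=mH\to\infty$ and $p\le\lambda_0c$. Over the problems with $M^2\varepsilon\le1/c$, $\inf_T\sup\|T-R\|_2\to0$ if and only if $pH=o(c^2)$.*

**Proof.** (a) The area model with the populations $\mathcal P$ belongs to the class, so Theorem 3(a) gives the lower bounds. With replacement, the upper bounds are Theorem 2(a). Without replacement, $\pi_{I\cup\{j\}}\ge\pi_I\pi_j/m$ whenever $|I|<m$, so Lemma 3(b) and Theorem 1 apply.

(b) Sufficiency is Theorem 2(c) with $S=H$. Conversely, suppose that $pH\ge ac^2$ along a subsequence, for some $a>0$. Since p and H are at most c, we have $m\le1/a$ and $p\ge aH$ there. Theorem 3(a), applied with $\min(p,H)$ areas, then keeps the error bounded away from zero. ∎
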